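# Optimal CUR Algorithms for Partially Observed Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The CUR+ algorithm of Xu, Jin and Zhou approximates a matrix from a few rows, columns and scattered entries. It recovers a $\mu$-incoherent $n\times n$ matrix of rank $r$ from $O(\mu nr\ln r)$ entries. On a matrix of full rank, its spectral error bound with $d$ rows and columns is $O(n\sqrt{n/d})\,\sigma_{r+1}$. We improve both guarantees to their optimal order for $n\times m$ matrices with $n\ge m$. With the same kind of observations as CUR+, we obtain error $O(\sqrt{mn/N})\,\sigma_{r+1}$ from $N\gtrsim \mu nr\ln r$ entries, with no spectral gap and no assumption on the tail. With three rounds of observation, the same error is attained for every $N\gtrsim nr$, provided $m\gtrsim r(\mu\ln r)^4$. For exact recovery, $r(n+m-r)+O(\mu^2r^2\ln r)$ adaptively chosen entries suffice. We prove matching lower bounds, which also show that adaptivity is necessary to go below $\mu nr\ln r$ entries.

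## 1 Introduction

Rating tables, gene expression profiles and kernel matrices are often close to low rank, while their entries are costly to acquire. CUR decomposition suits such data because it builds an approximation from actual rows and columns. Most CUR algorithms, however, inspect the whole matrix to select those rows and columns or to compute the factor that links them.

Xu, Jin and Zhou [XJZ15] removed this requirement. Their CUR+ algorithm estimates two subspaces from $d$ random rows and columns, and fits the linking factor on a set $\Omega$ of random entries. Two limitations remain. In the low-rank case, the number of observations exceeds the number of degrees of freedom by a factor $\mu\ln r$. In the full-rank case, the estimated subspaces may be coherent. Their theorem for this case therefore needs a spectral gap and $|\Omega|\gtrsim n^2/d^2$, and its approximation factor is $\sqrt{mn}\sqrt{n/d}$. They ask whether fewer entries suffice.

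A natural alternative is to invert the intersection of the sampled rows and columns. With suitable regularization this gives the factor $\sqrt{mn}/d$ [CD13]. The tail of the matrix is then amplified twice, once by row sampling and once by column sampling.

We show that it need only be amplified once, and we determine how many observations are needed.

* **Full rank, uniform observations.** In the observation model of CUR+, the factor $O(\sqrt{n/d})$ is achievable from $O(nd)$ entries. It has no dependence on the rank, the coherence or the singular values, and no logarithm.
* **Full rank, adaptive observations.** The same trade-off holds down to $O(nr)$ entries. For bounded coherence this covers all ranks up to order $m/\ln^4 m$.
* **Low rank.** The adaptive sample complexity of exact recovery is $\Theta(nr+\mu^2r^2\ln r)$, and the nonadaptive one is $\Theta(\mu nr\ln r)$.

Section 2 discusses earlier work. Section 3 gives the algorithms and their guarantees, Section 4 the lower bounds, and Section 5 the remaining questions.

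## 2 Related Work

**CUR matrix decomposition.** Relative-error CUR algorithms with access to the full matrix appear in [DMM08, BW17]. Among methods that read few entries, the closest to ours are CUR+ [XJZ15], its precursor [JZ14], and the skeleton algorithm of Chiu and Demanet [CD13]. The last has error $O(\sqrt{mn}/d)\,\sigma_{r+1}$ from $d\gtrsim\mu r\ln n$ uniform rows and columns, given a threshold of order $\sigma_{r+1}$. Recovery from rows and columns alone is also studied in [CCZ16]. The papers [CD13, CY24] refine a uniform sample by rank-revealing QR. We follow that two-stage pattern, but use the sparsifier of [CNW16], which extends [BSS12], together with the ridge normalization of [CMM17]. A variant of CUR+ with additive Frobenius error under Gaussian noise is given in [WYZ18].

**Matrix completion.** With independent uniform observations, $\Theta(\mu nr\ln n)$ entries are necessary [CT10] and sufficient [Har26, Y+26]. Adaptive algorithms use $O(\mu nr\ln^2r)$ entries [KS14] or $O(\mu nr\ln r)$ entries [BZ16]. The latter paper also proves a lower bound for its sampling scheme.

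Ramazanli and Póczos [RP20] read a row and a column whenever a random probe increases the rank, in the manner of cross approximation [Beb00]. For incoherent matrices, their bound is $r(n+m-r)+O(\min\{\mu nr\ln r,\ \mu^2r^3\})$. Choosing the pivots inside a uniform submatrix, as in [CD13], gives a second term $O(\mu^2r^2\ln^2r)$. Our exact algorithm uses the same pivoting idea. What is new there is the optimal count and a lower bound against all adaptive algorithms.

Guarantees for noisy completion include [KMO10, Lou11, HW14]. They assume random noise, or lose factors that depend on the rank, the spectrum or the dimension.

## 3 Optimal CUR for Partially Observed Matrices

We first describe three algorithms and then state their guarantees. All proofs are in the appendix.

Write $\|\cdot\|$ for the spectral or Euclidean norm, $|X|_\infty$ for the largest absolute entry of $X$, $X_r$ for a best rank-$r$ approximation, and $P_X$ for the projector onto the range of $X$. The target $M\in\mathbb R^{n\times m}$, with $n\ge m$, is fixed before sampling and has the form
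$$
M=L+E,\qquad L=U\Gamma V^\top,\qquad \|u_i\|^2\le \frac{\mu r}{n},\qquad \|v_j\|^2\le\frac{\mu r}{m},\qquad \varepsilon=\|E\|. \tag{1}
$$
Here $U$ and $V$ have $r$ orthonormal columns and rows $u_i^\top$ and $v_j^\top$. The matrices $\Gamma$ and $E$ are arbitrary. The setting of [XJZ15] is $L=M_r$ and $\varepsilon=\sigma_{r+1}$. The algorithms know $r$ and $\mu$, but not $\varepsilon$.

Fix a confidence parameter $t\ge2$, and put
$$
\ell=t+\ln r,\qquad a=\mu r,\qquad \kappa=\mu\ell,\qquad d_0=a\ell=\kappa r,\qquad \delta=e^{-t}/(100r).
$$
The absolute constant $C_0$ is sufficiently large, and $C_1$ is sufficiently large given $C_0$. The symbol $\lesssim$ hides absolute constants.

### 3.1 The Algorithms

**Pivoted CUR (P-CUR).** Draw a sequence $\Omega$ of independent uniform positions and set $\widehat M=0$. For each $(i,j)\in\Omega$ in turn, let $F=M-\widehat M$ and evaluate $F_{ij}$. If $F_{ij}\neq0$, read row $i$ and column $j$ of $M$, and add $F_{*,j}F_{i,*}/F_{ij}$ to $\widehat M$.

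**Stabilized CUR (S-CUR).** The input consists of columns $A=M_{*,J}$, rows $B=(M_{I,*})^\top$, and a sequence $\Omega$ of independent uniform positions.

1. Solve the semidefinite program
$$
\min_\Pi\ \|A^\top(\mathrm{Id}-\Pi)A\|\quad\text{subject to}\quad 0\preceq\Pi\preceq \mathrm{Id},\quad \operatorname{tr}\Pi\le r,\quad \Pi_{ii}\le a/n. \tag{2}
$$
Let $\widehat U$ consist of the orthonormal eigenvectors of the solution with eigenvalue at least $1/2$. Obtain $\widehat V$ from $B$ in the same way, with $m$ in place of $n$. Denote their rows by $\hat u_i^\top$ and $\hat v_j^\top$.

2. Let $K=\lceil1+\ln r\rceil$ and $s=\lfloor|\Omega|/4\rfloor$. Take from $\Omega$ disjoint batches $\Omega_k$ of size $\lceil s(2^{-k}+1/K)\rceil$ for $1\le k\le K$, and a further batch $\Omega_{K+1}$ of size $s$. Let $Z_K$ minimize $\sum_{(i,j)\in\Omega_{K+1}}(M_{ij}-\hat u_i^\top Z\hat v_j)^2$.

3. For $k=K,\dots,1$, set
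$$
Z_{k-1}=Z_k+\mathcal G_{\Omega_k}(M-\widehat UZ_k\widehat V^\top),\qquad\text{where}\quad \mathcal G_\Theta(Y)=\frac{mn}{|\Theta|}\sum_{(i,j)\in\Theta}Y_{ij}\hat u_i\hat v_j^\top .
$$

4. Return $\widehat M=\mathrm{Round}(\widehat UZ_0\widehat V^\top)$, where $\mathrm{Round}(X)=P_AX_rP_B$.

The output has rank at most $r$ and has the CUR form $AZB^\top$. Step 2 is the regression of CUR+. Step 1 adds a diagonal constraint to the Fantope relaxation of PCA [VCLR13]; enforcing incoherence of an estimated subspace is also a device of [JNS13, HW14]. Step 3 uses fresh batches as in Gross's golfing scheme [Gro11].

**Adaptive CUR (A-CUR).** Given a budget $N$, the subroutine $\mathrm{Select}(M)$ chooses columns as follows. Put $d=N/n$ and $q=\lceil\max(d,C_0d_0)\rceil$, and draw a uniform $q$-subset $J_0\subseteq[m]$. If $d\ge C_0d_0$, return $J=J_0$.

Otherwise draw $s=\lceil N/q\rceil$ independent uniform row indices, and let $S\in\mathbb R^{s\times n}$ be their selection matrix multiplied by $\sqrt{n/s}$. Read $W=SM_{*,J_0}$ and form
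$$
\gamma=\frac{\|W-W_r\|_F^2}{d},\qquad T=(WW^\top+\gamma\,\mathrm{Id})^{-1/2}W,\qquad T'=\frac1{\sqrt2}\begin{bmatrix}T\\ \sqrt{d/q}\ \mathrm{Id}\end{bmatrix},
$$
using the pseudoinverse if $\gamma=0$. Return the support $J\subseteq J_0$ of the weights given by Theorem 8 for $T'$ with $k=2d$. Rows are chosen by $\mathrm{Select}(M^\top)$, with $m$ and $n$ interchanged.

A-CUR observes $M$ in three rounds.

1. Make four independent calls to Select, obtaining column sets $J,J'$ and row sets $I,I'$. Read $N$ independent uniform entries $\Omega$.

2. Read the selected rows and columns. Run Steps 1–3 of S-CUR on $(J,I,\Omega)$, and put $M^{(1)}=\widehat UZ_0\widehat V^\top$. Run Step 1 on $(J',I')$ to obtain $\widetilde U$ and $\widetilde V$, with rows $\tilde u_i^\top$ and $\tilde v_j^\top$.

3. Let $\alpha$ and $\beta$ be the probability vectors proportional to the squared row norms of $(\mathrm{Id}-P_{\widehat U})A$ and $(\mathrm{Id}-P_{\widehat V})B$, taken uniform if the matrix is zero. Read $N$ independent entries $\Theta$ drawn from
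$$
\pi_{ij}=\frac13\Big(\frac1{mn}+\frac{\alpha_i}{m}+\frac{\beta_j}{n}\Big).
$$
Return $\widehat M=\mathrm{Round}(\widetilde U\widetilde Z\widetilde V^\top)$, where
$$
\widetilde Z=\widetilde U^\top M^{(1)}\widetilde V+\frac1N\sum_{(i,j)\in\Theta}\frac{(M-M^{(1)})_{ij}}{\pi_{ij}}\,\tilde u_i\tilde v_j^\top .
$$

### 3.2 Guarantees

We begin with matrices of rank at most $r$.

**Theorem 1 (Low-Rank Matrix Recovery).** *Assume (1) with $\varepsilon=0$, and let $|\Omega|=\lceil\mu^2r^2(t+\ln r)\rceil$. P-CUR reads at most $r(n+m-r)+|\Omega|$ entries, and $\widehat M=M$ with probability at least $1-e^{-t}$.*

| Method | Adaptive | Observed entries |
|---|---|---|
| [Har26, Y+26] | no | $O(\mu nr\ln n)$ |
| CUR+ [XJZ15] | no | $O(\mu nr\ln r)$ |
| [BZ16] | yes | $O(\mu nr\ln r)$ |
| [RP20] | yes | $r(n+m-r)+O(\min\{\mu nr\ln r,\mu^2r^3\})$ |
| P-CUR | yes | $r(n+m-r)+O(\mu^2r^2\ln r)$ |
| Lower bound (Theorem 4) | yes | $\Omega(nr+\mu^2r^2\ln r)$ |

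*Table 1: Exact recovery with constant failure probability.*

We next allow an arbitrary tail, keeping the observation model of CUR+.

**Theorem 2 (Full-Rank Approximation, Uniform Observations).** *Assume (1). Let $J$ and $I$ be uniform subsets of sizes $d_1,d_2\ge C_0d_0$, and let $|\Omega|\ge C_0d_0^2$. With probability at least $1-e^{-t}$, S-CUR satisfies*
$$
\|M-\widehat M\|\lesssim\Big(1+\frac{nd_0}{|\Omega|}\Big)\sqrt{\frac m{d_1}+\frac n{d_2}}\ \varepsilon .
$$
*In particular, let $C_0nd_0\le N\le mn$, and choose $d_1=\lceil N/n\rceil$, $d_2=\lceil N/m\rceil$ and $|\Omega|=N$. Then S-CUR reads at most $5N$ entries and has error $O(\sqrt{mn/N})\,\varepsilon$.*

**Remark.** Take $m=n$, $d_1=d_2=d$ and $|\Omega|\asymp nd_0$. From $O(nd)$ entries we obtain the factor $\sqrt{n/d}$, compared with $n\sqrt{n/d}$ in [XJZ15] and $n/d$ in [CD13]. The full-rank theorem of [XJZ15] reads at least order $nd+n^2/d^2\gtrsim n^{4/3}$ entries, whatever $d$ is. Theorem 2 needs only $O(\mu nr\ell)$, which answers their question.

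Going below $\mu nr\ell$ entries requires fewer than $d_0$ columns. The following property is all that we need from them.

**Definition.** For $\lambda\ge1$, a column set $J$ is *$\lambda$-spanning* if
$$
\|L^\top y\|\le\lambda\big(\|L_{*,J}^\top y\|+\varepsilon\|U^\top y\|\big)\qquad\text{for all }y\in\mathbb R^n. \tag{3}
$$
A row set is $\lambda$-spanning if it has this property for $M^\top$.

**Lemma 1.** *(i) The matrix $\widehat U$ always has at most $2r$ columns, and satisfies $\|\hat u_i\|^2\le2a/n$ and $\|(\mathrm{Id}-P_{\widehat U})A\|\le\sqrt2\,\varepsilon$. The analogous statements hold for $\widehat V$.*

*(ii) Suppose $J$ and $I$ are $\lambda$-spanning, and let $\Delta=M-P_{\widehat U}MP_{\widehat V}$. Then, for every $X$,*
$$
\|\Delta\|\le10\lambda\varepsilon,\qquad |\Delta|_\infty\le2\varepsilon+10\lambda\varepsilon\sqrt{a/m},\qquad \|M-\mathrm{Round}(X)\|\le2\|M-X\|+7\lambda\varepsilon .
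$$

**Lemma 2.** *Suppose $m\ge C_1\kappa^4r$ and $n(r+t)\le N\le mn$. Then $\mathrm{Select}(M)$ reads at most $2N$ entries and returns $O(N/n)$ columns. With probability at least $1-5\delta$, they are $O(\sqrt{mn/N})$-spanning. The same holds for $\mathrm{Select}(M^\top)$, which returns $O(N/m)$ rows.*

With these columns and rows, S-CUR alone would lose a factor of up to $\kappa$. The third round of A-CUR removes it.

**Theorem 3 (Full-Rank Approximation, Adaptive Observations).** *Assume (1) and $m\ge C_1\mu^4(t+\ln r)^4r$. For every $N$ with $n(r+t)\le N\le mn$, A-CUR reads $O(N)$ entries and, with probability at least $1-e^{-t}$,*
$$
\|M-\widehat M\|\lesssim\sqrt{\frac{mn}{N}}\ \varepsilon .
$$

For constant $t$, therefore, $O(nr)$ entries give error $O(\sqrt{m/r})\,\sigma_{r+1}$. Neither the count nor the error depends on $\mu$ or contains a logarithm.

## 4 Lower Bounds

An algorithm in this section may be randomized, may choose each entry after seeing the previous ones, and may return any matrix. It is *nonadaptive* if the positions it reads do not depend on $M$.

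**Theorem 4 (Low Rank).** *Let $\mu\ge4$ and $m\ge d_0$. Suppose an algorithm reads at most $N$ entries, and recovers each $M$ satisfying (1) with $\varepsilon=0$ with probability at least $1-e^{-t}$. Then*
$$
N\ge\max\Big\{nr,\ \frac{\mu^2r^2(t+\ln r)}{64}\Big\}.
$$
*If the algorithm is nonadaptive, then also $N\ge\mu nr(t+\ln r)/16$.*

Hence Theorem 1 is optimal in all of $n,r,\mu,t$. Moreover, the order of the exact recovery count of CUR+ cannot be improved without adaptivity.

**Theorem 5 (Full Rank).** *There is an absolute constant $c>0$ with the following property. Let $r<m$ and $n\le N\le cmn$. For every algorithm reading at most $N$ entries, there is a matrix $M$, satisfying (1) with $L=M_r$ and $\mu=4$, such that with probability at least $1/8$,*
$$
\|M-\widehat M\|>c\sqrt{\frac{mn}N}\ \sigma_{r+1}(M).
$$

The rate $\sqrt{mn/N}$ in Theorems 2 and 3 is therefore optimal among all algorithms, whether or not they are of CUR type.

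## 5 Conclusion

We have determined the sample complexity of exact recovery, with and without adaptivity, and shown that the optimal spectral approximation factor from $N$ entries is $\Theta(\sqrt{mn/N})$. One range is left open for matrices of full rank: budgets below order $\mu nr\ell$ when $m<C_1(\mu\ell)^4r$. Our results concern the number of observations. We have not optimized constants or run experiments, and it would be useful to replace the program (2) by a faster procedure.

## A Appendix

### A.1 Supporting Theorems

**Theorem 6 (matrix Chernoff; [Tro11, Theorem 2.2], [Tro12, Theorem 1.1]).** *Let $H$ be a sum of matrices sampled uniformly, with or without replacement, from a finite family of positive semidefinite $k\times k$ matrices of norm at most $b$. Let $\nu_-$ and $\nu_+$ be the smallest and largest eigenvalues of $\mathbb EH$. Then*
$$
\Pr\{\lambda_{\min}(H)\le\nu_-/2\}\le ke^{-\nu_-/(8b)},\qquad \Pr\{\|H\|\ge x\}\le k2^{-x/b}\quad\text{for }x\ge2e\nu_+ .
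$$

**Theorem 7 (matrix Bernstein; from [Tro12, Theorem 1.6]).** *Let $X$ be a random $k_1\times k_2$ matrix with $\|X\|\le b$ and $\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)\le v$. Let $\bar X$ be the average of $s$ independent copies, and let $\tau=\ln((k_1+k_2)/\delta)$. With probability at least $1-\delta$,*
$$
\|\bar X-\mathbb EX\|\lesssim\sqrt{v\tau/s}+b\tau/s .
$$

**Theorem 8 (sparsification; [CNW16, Section 4]).** *Suppose $\|T\|\le1$ and $\|T\|_F^2\le k$, where $k\ge1$. A deterministic polynomial-time algorithm finds a nonnegative diagonal matrix $D$ with $O(k)$ nonzero entries such that $\|TDT^\top-TT^\top\|\le1/4$.*

Call an event *likely* if it has probability at least $1-\delta$. Each upper bound below uses fewer than $100r$ likely events, so they hold together with probability at least $1-e^{-t}$. When $k_1,k_2\le2r$, Theorem 7 has $\tau\lesssim\ell$.

### A.2 Proof of Theorem 2

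We first control the subspaces and then the middle factor.

**Proof of Lemma 1.** Write $P=P_{\widehat U}$ and $Q=P_{\widehat V}$, and let $\Pi$ solve (2).

(i) The trace constraint allows at most $2r$ eigenvalues of size at least $1/2$. Comparing eigenvalues gives $P\preceq2\Pi$ and $\mathrm{Id}-P\preceq2(\mathrm{Id}-\Pi)$. The first inequality gives $\|\hat u_i\|^2=P_{ii}\le2a/n$. Since $UU^\top$ is feasible for (2), the second gives
$$
\|(\mathrm{Id}-P)A\|^2\le2\|(\mathrm{Id}-UU^\top)A\|^2=2\|(\mathrm{Id}-UU^\top)E_{*,J}\|^2\le2\varepsilon^2 .
$$

(ii) By (i), $\|(\mathrm{Id}-P)L_{*,J}\|\le(1+\sqrt2)\varepsilon$. Thus (3) gives $\|(\mathrm{Id}-P)L\|\le4\lambda\varepsilon$, and likewise $\|L(\mathrm{Id}-Q)\|\le4\lambda\varepsilon$. Now
$$
\Delta=(E-PEQ)+(\mathrm{Id}-P)L+PL(\mathrm{Id}-Q),
$$
so $\|\Delta\|\le10\lambda\varepsilon$. The rows of the second term lie in the range of $V$, so its entries are at most $4\lambda\varepsilon\sqrt{a/m}$ in absolute value. The columns of the third lie in the range of $\widehat U$, so its entries are at most $4\lambda\varepsilon\sqrt{2a/n}$. This proves the entrywise bound.

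Applying (3) to vectors with $A^\top y=0$ gives $\|(\mathrm{Id}-P_A)M\|\le3\lambda\varepsilon$. The same holds for the rows, so $\|M-P_AMP_B\|\le6\lambda\varepsilon$. Finally,
$$
\|M-X_r\|\le\|M-X\|+\sigma_{r+1}(X)\le2\|M-X\|+\varepsilon .
$$
Adding the last two bounds completes the proof. $\square$

**Lemma 3.** *Let $J_0$ be a uniform $q$-subset of $[m]$ with $q\ge C_0d_0$. It is likely that $\|L^\top y\|\le\sqrt{2m/q}\,\|L_{*,J_0}^\top y\|$ for all $y$.*

*Proof.* Apply Theorem 6 to $\sum_{j\in J_0}v_jv_j^\top$, with $b=a/m$ and $\nu_-=q/m$. Except with probability $re^{-q/(8a)}\le\delta$, its smallest eigenvalue is at least $q/(2m)$. Evaluate the quadratic form at $\Gamma^\top U^\top y$. $\square$

**Lemma 4.** *Fix $\widehat U$ and $\widehat V$ as in Lemma 1(i), and let $\Omega$ be independent of them with $|\Omega|\ge C_0d_0^2$. Put $Z^*=\widehat U^\top M\widehat V$ and $\varphi=1+nd_0/|\Omega|$. On the intersection of $2K+2$ likely events, $\|Z_0-Z^*\|\lesssim\varphi\|\Delta\|$.*

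*Proof.* For a fixed $Y$, the matrix $\mathcal G_\Theta(Y)$ averages copies of $X=mnY_{ij}\hat u_i\hat v_j^\top$, whose mean is $\widehat U^\top Y\widehat V$. Lemma 1(i) and the identities $\sum_i\hat u_i\hat u_i^\top=\mathrm{Id}$, $\sum_j\hat v_j\hat v_j^\top=\mathrm{Id}$ give
$$
\|X\|\le2a\sqrt{mn}\,|Y|_\infty,\qquad \|\mathbb EXX^\top\|\le2an\max_i\|Y_{i,*}\|^2,\qquad \|\mathbb EX^\top X\|\le2am\max_j\|Y_{*,j}\|^2 .
$$

We apply Theorem 7 in two ways. First take $Y=\Delta$. The mean is zero, and every row, column and entry is bounded by $\|\Delta\|$. It is therefore likely that
$$
\|\mathcal G_\Theta(\Delta)\|\lesssim\big(1+nd_0/|\Theta|\big)\|\Delta\| . \tag{4}
$$
Next take $Y=\widehat UD\widehat V^\top$ for a fixed $D$. Its rows, columns and entries are bounded by $\|D\|$ times $\sqrt{2a/n}$, $\sqrt{2a/m}$ and $2a/\sqrt{mn}$ respectively. It is therefore likely that
$$
\|\mathcal G_\Theta(\widehat UD\widehat V^\top)-D\|\le C\Big(\sqrt{ad_0/|\Theta|}+ad_0/|\Theta|\Big)\|D\|, \tag{5}
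$$
where $C$ does not depend on $C_0$.

Put $D_k=Z_k-Z^*$. The normal equations of Step 2 read
$$
\mathcal G_{\Omega_{K+1}}(\widehat UD_K\widehat V^\top)=\mathcal G_{\Omega_{K+1}}(\Delta).
$$
The operator acting on $D_K$ is a sum of $s$ independent positive semidefinite operators, each of norm at most $4a^2/s$, on a space of dimension at most $4r^2$. Its mean is the identity. By Theorem 6, it is likely that its smallest eigenvalue is at least $1/2$. Together with (4), this gives
$$
\|D_K\|\le\|D_K\|_F\le2\|\mathcal G_{\Omega_{K+1}}(\Delta)\|_F\lesssim\sqrt r\,\varphi\|\Delta\| .
$$

Step 3 gives
$$
D_{k-1}=D_k-\mathcal G_{\Omega_k}(\widehat UD_k\widehat V^\top)+\mathcal G_{\Omega_k}(\Delta),
$$
and $\Omega_k$ is independent of $D_k$. Since $K\le\ell$, we have $|\Omega_k|\ge s/K\ge C_0ad_0/5$, so the factor multiplying $\|D\|$ in (5) is at most $1/4$. Since also $|\Omega_k|\ge2^{-k}s$, (4) yields
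$$
\|D_{k-1}\|\le\tfrac14\|D_k\|+O(2^k\varphi\|\Delta\|).
$$
Hence $\|D_0\|\lesssim\big(4^{-K}\sqrt r+\sum_{k\ge1}4^{1-k}2^k\big)\varphi\|\Delta\|\lesssim\varphi\|\Delta\|$. $\square$

To prove Theorem 2, note that by Lemma 3 both $J$ and $I$ are $\lambda$-spanning with $\lambda=\sqrt{2m/d_1+2n/d_2}$. Lemmas 1 and 4 give
$$
\|M-\widehat UZ_0\widehat V^\top\|\le\|\Delta\|+\|Z_0-Z^*\|\lesssim\varphi\lambda\varepsilon .
$$
The bound for Round in Lemma 1 finishes the proof. For the particular choice of parameters, $C_0nd_0\le N\le mn$ implies $n\ge d_0$, so $|\Omega|\ge C_0d_0^2$ as required. $\square$

### A.3 Proof of Theorem 1

A pivot replaces $F$ by $F-F_{*,j}F_{i,*}/F_{ij}$, which is one step of Gaussian elimination. It lowers the rank by exactly one, annihilates row $i$ and column $j$, and does not enlarge the row space or the column space. There are therefore at most $r$ pivots, in distinct rows and columns. These rows and columns contain at most $r(n+m-r)$ entries.

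Suppose the current residual $F$ has rank $k$. The projector $P_F$ has trace $k$, and its diagonal entries are at most $a/n$ because $P_F\preceq UU^\top$. Its diagonal vanishes on the zero rows of $F$. Hence $F$ has at least $kn/a$ nonzero rows.

Each such row $x$ lies in the range of $V$, so $x_j^2\le(a/m)\|x\|^2$ for every $j$. It therefore has at least $m/a$ nonzero entries. Thus the next probe is a pivot with probability at least $k/a^2$.

Each probe consequently multiplies the expected rank by at most $1-a^{-2}$, and
$$
\Pr\{\widehat M\ne M\}\le r(1-a^{-2})^{|\Omega|}\le re^{-\ell}=e^{-t}.\qquad\square
$$

### A.4 Proof of Theorem 3

The tail may have some heavy rows within the sampled columns. The next lemma shows that these rows carry little weight in any incoherent subspace chosen independently of the sample. Its proof does not use $n\ge m$.

**Lemma 5.** *Let $\Phi$ have at most $2r$ orthonormal columns and rows $\phi_i^\top$ with $\|\phi_i\|^2\le2a/n$. Let $J_0$ be a uniform $q$-subset of $[m]$, independent of $\Phi$. It is likely that*
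$$
\Big\|\sum_i\|E_{i,J_0}\|^2\phi_i\phi_i^\top\Big\|\lesssim\varepsilon^2\Big(\frac qm+\frac{d_0}n\Big).
$$

*Proof.* The matrix equals $\sum_{j\in J_0}H_j$, where $H_j=\sum_iE_{ij}^2\phi_i\phi_i^\top$. Every column and row of $E$ has norm at most $\varepsilon$. Hence $\|H_j\|\le2a\varepsilon^2/n$ and $\sum_{j=1}^mH_j\preceq\varepsilon^2\mathrm{Id}$. Apply the upper tail in Theorem 6. $\square$

#### A.4.1 Proof of Lemma 2

We use only $\min(m,n)\ge C_1\kappa^4r$ and $(r+t)\max(m,n)\le N\le mn$, so the proof also covers $M^\top$. If $d\ge C_0d_0$, the claim is Lemma 3. Assume from now on that $d<C_0d_0$. Then
$$
r\le d\le q\le2C_0\kappa r,\qquad N\le sq\le2N,\qquad s\ge n/(2C_0\kappa).
$$

*Sparsification.* We have $\|T\|\le1$. The first $r$ singular values of $T$ contribute at most $r$ to $\|T\|_F^2$, and by the choice of $\gamma$ the others contribute at most $d$. So $\|T'\|\le1$ and $\|T'\|_F^2\le2d$, and Theorem 8 gives $|J|=O(d)$.

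The two diagonal blocks of $T'(D-\mathrm{Id})T'^\top$ show that
$$
\|T(D-\mathrm{Id})T^\top\|\le\tfrac12,\qquad D_{jj}\le1+\frac q{2d}\le\frac{3q}{2d}.
$$
Conjugating the first bound by $(WW^\top+\gamma\,\mathrm{Id})^{1/2}$ gives $WDW^\top\succeq WW^\top-\frac12(WW^\top+\gamma\,\mathrm{Id})$. With $W_J=SM_{*,J}$, it follows that
$$
WW^\top\preceq\frac{3q}dW_JW_J^\top+\gamma\,\mathrm{Id}. \tag{6}
$$

*Row sampling.* Put $E_0=E_{*,J_0}$ and $H=U^\top S^\top SU$. We claim that, on four likely events,
$$
H\succeq\tfrac12\mathrm{Id},\qquad \gamma\lesssim\frac qd\,\varepsilon^2,\qquad \|U^\top S^\top SE_0\|\lesssim\varepsilon. \tag{7}
$$
The first bound follows from Theorem 6, since $s\ge C_0d_0$ when $C_1$ is large.

For the second, $\gamma d\le\|SE_0\|_F^2$, because $W-SE_0$ has rank at most $r$. The quantity $\|SE_0\|_F^2$ has mean at most $q\varepsilon^2$, and is a sum of independent terms in $[0,n\varepsilon^2/s]$. Since $sq/n\ge r+t\ge\ell$, the scalar case of Theorem 6 shows that it is likely to be $O(q\varepsilon^2)$.

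For the third, condition on a set $J_0$ satisfying Lemma 5 with $\Phi=U$. The matrix $U^\top S^\top SE_0$ averages $s$ copies of $X=nu_iE_{i,J_0}$, whose mean $U^\top E_0$ has norm at most $\varepsilon$. Moreover,
$$
\|X\|\le\sqrt{an}\,\varepsilon,\qquad \|\mathbb EX^\top X\|\le a\varepsilon^2,\qquad \|\mathbb EXX^\top\|\lesssim\varepsilon^2\Big(\frac{nq}m+d_0\Big)\lesssim\varepsilon^2\kappa r\Big(\frac nm+1\Big).
$$
In Theorem 7 we have $\tau\lesssim\ell+\ln\mu\lesssim\ell\sqrt\mu\le\kappa$. Therefore
$$
\frac{v\tau}s\lesssim\varepsilon^2\kappa^3r\Big(\frac1m+\frac1n\Big)\lesssim\varepsilon^2,\qquad \frac{b\tau}s\lesssim\varepsilon\kappa^2\sqrt{\frac rn}\lesssim\varepsilon .
$$
This proves (7).

*Transfer from $W$ to $L$.* Given $y$, put $z=SUH^{-1}U^\top y$. Then $L^\top S^\top z=L^\top y$. By (7),
$$
\|z\|\le\sqrt2\,\|U^\top y\|,\qquad \|W^\top z-L_{*,J_0}^\top y\|=\|E_0^\top S^\top z\|\lesssim\varepsilon\|U^\top y\| .
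$$
The second bound remains true when restricted to the coordinates in $J$. Evaluating (6) at $z$ now gives
$$
\|L_{*,J_0}^\top y\|\lesssim\sqrt{q/d}\,\big(\|L_{*,J}^\top y\|+\varepsilon\|U^\top y\|\big).
$$
Lemma 3 turns this into (3) with $\lambda=O(\sqrt{m/d})=O(\sqrt{mn/N})$. $\square$

#### A.4.2 Analysis of the Third Round

By Lemma 2, A-CUR reads $O(N)$ entries, and we may assume that all four selected sets are $\lambda$-spanning with $\lambda=C\sqrt{mn/N}$. Let $J_0\supseteq J$ and $I_0\supseteq I$ be the uniform sets drawn by Select. Put
$$
\eta=\lambda\varepsilon,\qquad P=P_{\widehat U},\qquad Y=M-M^{(1)}=\Delta-\widehat U(Z_0-Z^*)\widehat V^\top .
$$
Since $N\ge nr\ge C_0d_0^2$, Lemma 4 applies with $\varphi\le2\kappa$. With Lemma 1 it gives
$$
\|Y\|\lesssim\kappa\eta,\qquad |Y|_\infty\lesssim\varepsilon+\eta\sqrt{a/m}+\kappa\eta a/\sqrt{mn}. \tag{8}
$$

*Row norms.* Fix $i$, and let $y=(\mathrm{Id}-P)e_i$. Because $(\mathrm{Id}-P)M^{(1)}=0$,
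$$
Y_{i,*}=e_i^\top PY+y^\top E+y^\top L .
$$
The first term has norm $O(\kappa\eta\sqrt{a/n})$, and the second has norm at most $\varepsilon$. For the third we apply (3), using
$$
\|U^\top y\|\le\|u_i\|+\|\hat u_i\|\le3\sqrt{a/n},\qquad \|L_{*,J}^\top y\|\le\|A^\top y\|+\|E_{i,J_0}\|+\varepsilon\sqrt{2a/n}.
$$
By Lemma 1(i), $\|A^\top y\|^2=\alpha_i\|(\mathrm{Id}-P)A\|_F^2\le2|J|\varepsilon^2\alpha_i$. Altogether,
$$
\|Y_{i,*}\|^2\lesssim\varepsilon^2+\kappa^2\eta^2\frac an+\eta^2|J|\alpha_i+\lambda^2\|E_{i,J_0}\|^2 . \tag{9}
$$

*Variance.* Condition on the first two rounds. The matrix $\widetilde Z-\widetilde U^\top M\widetilde V$ equals $\bar X-\mathbb EX$ for $N$ copies of $X=Y_{ij}\tilde u_i\tilde v_j^\top/\pi_{ij}$. Since $\|\tilde v_j\|^2\le2a/m$ and $\pi_{ij}\ge(1/n+\alpha_i)/(3m)$,
$$
\mathbb EXX^\top\preceq6a\sum_i\frac{\|Y_{i,*}\|^2}{1/n+\alpha_i}\,\tilde u_i\tilde u_i^\top .
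$$
The matrix $\widetilde U$ comes from a separate call to Select, so it is independent of $J_0$. We may therefore include the event of Lemma 5 with $\Phi=\widetilde U$ among the likely events of the first two rounds. Substituting (9),
$$
\|\mathbb EXX^\top\|\lesssim a\Big[n\varepsilon^2+\kappa^2a\eta^2+|J|\eta^2+\eta^2\Big(\frac{n|J_0|}m+d_0\Big)\Big].
$$
The transposed argument gives
$$
\|\mathbb EX^\top X\|\lesssim a\Big[m\varepsilon^2+\kappa^2a\eta^2+|I|\eta^2+\eta^2\Big(\frac{m|I_0|}n+d_0\Big)\Big].
$$
We have $\varepsilon^2\lesssim\eta^2N/(mn)$, $|J|\lesssim N/n$, $|I|\lesssim N/m$, $|J_0|\lesssim d_0+N/n$ and $|I_0|\lesssim d_0+N/m$. So Theorem 7 applies with
$$
v\lesssim a\eta^2\Big(\frac Nm+\kappa^2a+\frac{nd_0}m\Big),\qquad b=6a\sqrt{mn}\,|Y|_\infty .
$$

*Conclusion.* Using (8), $a\le d_0=\kappa r$, $N\ge nr$ and $n\ge m\ge C_1\kappa^4r$, we obtain
$$
\frac{v\ell}N\lesssim\eta^2\Big(\frac{\kappa r}m+\frac{\kappa^4r}n+\frac{\kappa^2r}m\Big)\lesssim\eta^2,\qquad
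\frac{b\ell}N\lesssim\eta\Big(\frac{d_0}{\sqrt N}+\frac{d_0\sqrt{an}}N+\frac{\kappa ad_0}N\Big)\lesssim\eta .
$$
It is thus likely that $\|\widetilde Z-\widetilde U^\top M\widetilde V\|\lesssim\eta$. Lemma 1 for $(J',I')$ gives $\|M-P_{\widetilde U}MP_{\widetilde V}\|\le10\eta$. Hence $\|M-\widetilde U\widetilde Z\widetilde V^\top\|\lesssim\eta$, and the bound for Round proves Theorem 3. $\square$

### A.5 Proof of Theorem 4

The block instances below follow those of [CT10, BZ16]. Put $h_1=\lceil n/a\rceil\le2n/a$ and $h_2=\lceil m/a\rceil\le2m/a$. Since $\mu\ge4$, we have $rh_1\le n/2$ and $rh_2\le m/2$.

Let $R_1,\dots,R_r\subseteq[n]$ be uniformly random disjoint sets of size $h_1$. Independently, let $S_1,\dots,S_r\subseteq[m]$ be uniformly random disjoint sets of size $h_2$. Their normalized indicator vectors satisfy the incoherence bounds in (1). We will use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

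*The term $a^2\ell$.* Suppose $N\le a^2\ell/64$. Let $M=\sum_k\mathbf 1_{R_k}\mathbf 1_{S_k}^\top$, and let $M^{-k}$ omit the $k$th block. Let $\mathcal E_k$ be the event that the algorithm, run on $M^{-k}$, succeeds and reads no position in $R_k\times S_k$. All runs use the same internal randomness.

On $\mathcal E_k$, the run on $M$ is identical to the run on $M^{-k}$, and it returns $M^{-k}\ne M$. The matrices $M^{-k}$ are distinct, so the events $\mathcal E_k$ are disjoint. Hence $\sum_k\Pr(\mathcal E_k)\le e^{-t}$.

Condition on the internal randomness and on all blocks but the $k$th. This fixes the run on $M^{-k}$. Let $x$ be the number of rows in which that run reads a position whose column lies in $S_k$. Then $\mathbb Ex\le2Nh_2/m\le4N/a$. Given $S_k$, the set $R_k$ avoids these rows with probability at least $(1-2x/n)_+^{h_1}$.

Since $8N/(an)\le d_0/(8n)\le1/8$, Jensen's inequality bounds the probability of avoiding the block from below by
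$$
\Big(1-\frac{8N}{an}\Big)^{h_1}\ge e^{-32N/a^2}\ge e^{-\ell/2}.
$$
Therefore $e^{-t}\ge r(1-e^{-t})e^{-\ell/2}\ge(1-e^{-t})e^{-t/2}$, which is false for $t\ge2$.

*The term $nr$.* Let $U_0$ consist of the normalized indicators of a partition of $[n]$ into $r$ nearly equal parts. Its squared row norms are at most $2r/n$. Let $V$ consist of the normalized indicators of the $S_k$, and take
$$
M=(U_0+\rho\,\Xi)V^\top,\qquad \Xi\text{ uniform on }[-1,1]^{n\times r}. \tag{10}
$$
For small $\rho>0$, continuity shows that every such $M$ satisfies (1) with $\varepsilon=0$.

Fix $V$ and the internal randomness, and suppose $N<nr$. For a set $\mathcal Q$ of at most $N$ positions, consider those $\Xi$ for which the algorithm reads exactly $\mathcal Q$ and succeeds. The affine map $\Xi\mapsto(M_{ij})_{(i,j)\in\mathcal Q}$ is injective on this set, but its linear part has a nonzero kernel. Each line parallel to a fixed kernel vector therefore meets the set at most once, so the set has measure zero by Fubini's theorem. There are finitely many $\mathcal Q$, so the success probability is zero.

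*Nonadaptive algorithms.* Use (10) again, and suppose $N\le nd_0/16$. Fix the internal randomness, and with it the positions read. Some row $i$ contains $x\le d_0/16\le m/16$ of them. A given $S_k$ misses all $x$ of their columns with probability
$$
p=\prod_{j=0}^{h_2-1}\Big(1-\frac x{m-j}\Big)\ge\Big(1-\frac{2x}m\Big)^{h_2}\ge e^{-8x/a}\ge e^{-\ell/2}.
$$
The probability that two given sets both miss is the same product continued to $2h_2$ factors, which is at most $p^2$. By the second moment inequality, some $S_k$ misses with probability at least
$$
\frac{rp}{1+rp}\ge\frac{e^{-t/2}}2>e^{-t}.
$$
In that case $\Xi_{ik}$ is independent of the observations, and the algorithm fails almost surely. $\square$

### A.6 Proof of Theorem 5

We use Assouad's method. Let $U_0$ and $V_0$ consist of the normalized indicators of partitions of $[n]$ and $[m]$ into $r$ nearly equal parts. Put $\theta=\sqrt{n/(6N)}<1/2$, and draw $x$ uniformly from $\{\pm1\}^n$. Given $x$, let $Y$ have independent $\pm1$ entries with $\mathbb EY_{ij}=\theta x_i$. Set
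$$
M=\Lambda U_0V_0^\top+Y .
$$

As $\Lambda\to\infty$, the leading $r$-dimensional singular subspaces of $M$ converge to the ranges of $U_0$ and $V_0$, which have coherence at most $2$. There are finitely many possible $Y$. So one large $\Lambda$ gives coherence at most $4$ for all of them.

The vector $\mathbf 1$ lies in the range of $V_0$, so $M^*=\Lambda U_0V_0^\top+\theta x\mathbf 1^\top$ has rank at most $r$. Given $x$, the matrix $M-M^*$ has independent centered entries bounded by $2$. Such an $n\times m$ matrix has norm at most $C\sqrt n$ with probability at least $0.99$, for an absolute constant $C$ [Ver18, Theorem 4.4.5]. On this event,
$$
\sigma_{r+1}(M)\le\|M-M^*\|\le C\sqrt n. \tag{11}
$$

Let $\mathbb P_x$ be the law of the algorithm's transcript given $x$. Let $N_i$ be the number of distinct entries read in row $i$, and let $x^i$ be $x$ with its $i$th sign reversed. The chain rule for relative entropy gives
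$$
\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x^i})=\theta\ln\frac{1+\theta}{1-\theta}\ \mathbb E_xN_i\le3\theta^2\,\mathbb E_xN_i .
$$
By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_x$ and $\mathbb P_{x^i}$, averaged over $x$ and $i$, is at most $\sqrt{3\theta^2N/(2n)}=1/2$. Every estimator of $x$ therefore gets at least $n/4$ signs wrong in expectation. It follows that it gets at least $n/8$ signs wrong with probability at least $1/7$.

Apply this to the estimator $\operatorname{sign}\big((\widehat M-\Lambda U_0V_0^\top)\mathbf 1\big)$. At each wrong sign, the corresponding coordinate of $(\widehat M-M^*)\mathbf 1$ has absolute value at least $\theta m$. So with probability at least $1/7-1/100>1/8$, (11) holds and
$$
\|\widehat M-M\|\ge\theta\sqrt{mn/8}-C\sqrt n=\sqrt n\Big(\sqrt{\frac{mn}{48N}}-C\Big).
$$
For small $c$ and $N\le cmn$, the right side exceeds $c\sqrt{mn/N}\cdot C\sqrt n$, which is at least $c\sqrt{mn/N}\,\sigma_{r+1}(M)$. Averaging over $M$ gives a fixed matrix with the stated property. $\square$
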